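# On the Universality of Gradient-Based Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which dynamics gradient-based learning can have on the attracting manifolds of two-player zero-sum games. A smooth flow on a closed manifold, with non-degenerate equilibria, occurs exactly on a normally attracting invariant manifold of gradient play if and only if it passes a linear-algebraic test at its equilibria. Generically, the test is that no equilibrium has more pairs of complex eigenvalues than the maximizing player has variables. Thus a single scalar adversary can produce every flow without equilibria, and two-player zero-sum games reproduce the gradient dynamics of generic $n$-player general-sum games.

We then find the exact onset of this behavior in games that are $\rho$-weakly convex and $\mu$-strongly concave. If the ratio of the learning rates exceeds $\rho/\mu$, every limit point of gradient play is a critical point. If it is below $\rho/\mu$, every flow without equilibria occurs, up to a constant change of speed. This happens even in games with bilinear coupling, the two-sided Polyak–Łojasiewicz property, and a single critical point, which is a global Nash equilibrium.

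## 1 Introduction

Adversarial training, generative adversarial networks and Lagrangian methods all set two gradient algorithms against each other on one objective. Mazumdar, Ratliff and Sastry (2020) showed that the resulting dynamics, which are not a gradient flow, can be attracted to strategies that are not Nash equilibria. They asked which classes of games exclude such attractors.

For general-sum games nothing is excluded, since every smooth vector field on $\mathbb R^n$ is the gradient play of $n$ scalar players (Balduzzi et al., 2020). Zero-sum games look far more rigid. The whole vector field comes from one function, and every differential Nash equilibrium is attracting. Individual examples of non-convergence are known, but they leave two questions open.

**Q1.** *Which long-run behaviors does the zero-sum structure forbid?*

**Q2.** *How much further structure forces convergence, and what can happen just short of it?*

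We answer **Q1** for normally attracting manifolds. The only restriction is a count of complex eigenvalues at equilibria. We answer **Q2** for nonconvex–strongly-concave games, the standard setting for convergence theorems. There, an explicit learning-rate ratio separates convergence from arbitrary equilibrium-free dynamics, with no intermediate range.

### 1.1 Related Work

Non-Nash stable points of zero-sum gradient play were found by Mazumdar et al. (2020) and by Daskalakis and Panageas (2018). Hsieh, Mertikopoulos and Cevher (2021) and Letcher (2021) gave games in which many algorithms cycle. Yang, Kiyavash and He (2020) proved convergence under the two-sided Polyak–Łojasiewicz (PL) condition for suitably separated learning rates. Mourrat (2026) showed that, with equal rates, this condition allows periodic orbits.

For nonconvex–strongly-concave games with condition number $\kappa$, Lin, Jin and Jordan (2020) proved global convergence with a learning-rate ratio of order $\kappa^2$. Li, Farnia, Das and Jadbabaie (2022) showed that order $\kappa$ is necessary and sufficient for local convergence.

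Zero-sum gradient play is a gradient system for an indefinite metric. Such systems describe electrical networks (Brayton and Moser, 1964), and Smale (1972) asked what can be said about them in general. They can be chaotic: Chua's circuit (Chua, Komuro and Matsumoto, 1986) has this form.

Universality theorems are known for competing species (Smale, 1976) and, in an approximate sense, for replicator dynamics in general-sum matrix games (Andrade, Frongillo and Piliouras, 2021). The closest precedent for our method is Tao (2017), who used the Nash embedding theorem to embed flows in the motion of a particle in a potential well.

### 1.2 Contributions and Organization

Section 3 classifies the flows that zero-sum gradient play can realize (Theorem 1). The realization is exact, and the required dimension of the adversary is determined exactly.

Section 4 proves the two sides of the threshold. Theorem 2 gives global convergence above it, for the discrete algorithm as well as the flow. Theorem 3 gives universality below it.

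Section 5 derives open sets of games with strange attractors, and Section 6 discusses what remains open. The longer proofs are in Appendix A.

## 2 Preliminaries

Player 1 chooses $x\in\mathbb R^p$ to minimize $f(x,y)$. Player 2, the *adversary*, chooses $y\in\mathbb R^q$ to maximize it. Write $z=(x,y)$, and let $D_1f$ and $D_2f$ be the partial gradients. Let $\tau>0$ be the adversary's learning rate divided by that of player 1, and put $\omega_\tau=(D_1f,-\tau D_2f)$. Gradient-based learning and its continuous-time limit, *gradient play*, are

$$z_{t+1}=z_t-\gamma\,\omega_\tau(z_t), \tag{1}$$

$$\dot z=-\omega_\tau(z). \tag{2}$$

Smooth means $C^\infty$. Throughout, $M$ is a closed manifold of dimension $d\ge1$ with a fixed background metric, and $V$ is a smooth vector field on $M$ with flow $\varphi_t$. We write $Vh$ for the derivative along $V$ of a scalar-, vector- or matrix-valued function $h$. A zero $u$ of $V$ is *non-degenerate* if $DV(u)$ is invertible. We set $n_d=d(3d+11)/2$.

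**Definition 1.** Let $r\ge1$ be an integer. A game $f$ *realizes $V$ to order $r$* if there is a smooth embedding $Z:M\to\mathbb R^{p+q}$ with two properties.

1. $VZ=-\omega_\tau\circ Z$. Thus $\mathcal M=Z(M)$ is invariant, and $Z$ carries $\varphi_t$ to the flow of (2).
2. Let $N_t(u)$ be the map that the linearized flow of (2) induces on the quotient $\mathbb R^{p+q}/T_{Z(u)}\mathcal M$. For some $T>0$,
$$\|N_T(u)\|\,\|D\varphi_T(u)^{-1}\|^k<1\qquad\text{for all }u\in M,\ 0\le k\le r.$$

The second property says that $\mathcal M$ is normally hyperbolic and attracting. It does not depend on the choice of norms. It implies that $\mathcal M$ attracts a neighborhood exponentially fast and persists under perturbation (Fenichel, 1971; Hirsch, Pugh and Shub, 1977).

## 3 Linking Zero-Sum Games and Dynamical Systems

### 3.1 The obstruction

For a real $d\times d$ matrix $A$, let $\operatorname{rot}(A)$ be the least number of negative eigenvalues of an invertible symmetric matrix $B$ for which $BA$ is symmetric. By the canonical form recalled in Appendix A.4,

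$$\operatorname{rot}(A)=\tfrac12\big(d-\#\{\text{Jordan blocks of }A\text{ of odd size with real eigenvalue}\}\big).$$

In particular $\operatorname{rot}(A)\le\lfloor d/2\rfloor$. If $A$ is diagonalizable over $\mathbb C$, then $\operatorname{rot}(A)$ is its number of pairs of non-real eigenvalues.

**Proposition 1.** *If a game on $\mathbb R^p\times\mathbb R^q$ realizes $V$, then $\operatorname{rot}(DV(u))\le q$ at every zero $u$ of $V$.*

*Proof.* The Jacobian $J$ of (2) at $Z(u)$ is self-adjoint for the form $x\cdot x'-\tau^{-1}y\cdot y'$. By Definition 1 with $k=1$, the spectrum of $J$ on $T_{Z(u)}\mathcal M$ is disjoint from its spectrum on the quotient. The spectral projection onto the tangent space is therefore a real polynomial in $J$, and so is self-adjoint. Hence the form is non-degenerate on the tangent space. Its restriction has at most $q$ negative eigenvalues and makes $DV(u)$ self-adjoint. ∎

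### 3.2 The classification

Our first main result is that there is no other obstruction.

**Theorem 1.** *Suppose that all zeros of $V$ are non-degenerate. Let $q\ge1$, $p\ge n_d$, $\tau>0$ and $r\ge1$. Some smooth zero-sum game on $\mathbb R^p\times\mathbb R^q$ realizes $V$ to order $r$ if and only if*

$$\operatorname{rot}(DV(u))\le q\qquad\text{at every zero }u\text{ of }V.$$

*Proof sketch.* Take $\tau=1$. Suppose that $Z=(X,Y)$ realizes $V$. Let $P=f\circ Z$, and let $g$ be the pullback of the Euclidean metric by $X$. Then

$$g(V,\cdot)=VY\cdot dY-dP. \tag{3}$$

We run this argument backwards. Away from the zeros of $V$, equation (3) has a Riemannian solution $g$ exactly when

$$VP<|VY|^2. \tag{4}$$

Without an adversary, (4) asks for a strict Lyapunov function. With one, $P$ may increase wherever $Y$ moves, and a generic scalar $Y$ moves on every non-stationary orbit. The condition on $\operatorname{rot}$ lets $g$ extend smoothly across the zeros. The Nash embedding theorem turns $g$ into $X$, and a quadratic term in the normal directions makes the image attracting. The full proof is in Appendix A.2.

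So a scalar adversary realizes every flow without equilibria. It also realizes every flow of dimension at most three with non-degenerate zeros. It cannot realize a flow that contains the product of two planar foci, however large $p$ is.

### 3.3 General-sum games

**Corollary 1.** *Consider a smooth $n$-player general-sum game on $\mathbb R^m$, and a closed ball in which all its critical points are non-degenerate. There is a two-player zero-sum game, with $q=\max\{1,\lfloor m/2\rfloor\}$, whose gradient play has a normally attracting invariant $m$-sphere containing an exact copy of the original gradient play on that ball.*

*Proof.* Regard $\mathbb R^m$ as a subset of $S^m$, and cut the vector field off outside a larger ball. By transversality, a perturbation supported away from the given ball makes all zeros non-degenerate. Apply Theorem 1. ∎

For example, Mazumdar et al. (2020) use the Lorenz system to exhibit chaos among three general-sum players. At the classical parameters, its attractor is also an attractor of a two-player zero-sum game with a scalar adversary.

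### 3.4 Main Takeaways

The answer to **Q1** is a condition on linearizations at equilibria. Zero-sum structure places no further restriction on the cycles, recurrence, entropy or topology of an attracting manifold. Any convergence theorem for zero-sum games must therefore draw on additional assumptions.

## 4 Convergence and Universality of Gradient-Based Learning

The most widely used additional assumption is the following. Fix $0<\rho,\mu\le L$.

**Assumption 1.** The function $f$ is $C^2$. Each of $D_1^2f$, $D_{12}f$ and $D_2^2f$ has norm at most $L$. Moreover $D_1^2f\succeq-\rho I$ and $D_2^2f\preceq-\mu I$.

The usual nonconvex–strongly-concave class is the case $\rho=L$. In that case $\rho/\mu$ is the condition number $\kappa=L/\mu$.

### 4.1 Deterministic Setting

We begin above the threshold. The Lyapunov function below belongs to the family introduced by Brayton and Moser (1964).

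**Theorem 2.** *Let $f$ satisfy Assumption 1, with $f_*=\inf_x\max_yf(x,y)>-\infty$, and let $\tau>\rho/\mu$. Put*

$$\bar\rho=\frac{\tau\mu+\rho}2,\qquad \Delta=\frac{\tau\mu-\rho}2,\qquad \mathcal G=|D_1f|^2+\tau|D_2f|^2,\qquad E=\bar\rho f+\tfrac12\mathcal G .$$

*Then $\dot E\le-\Delta\mathcal G$ along (2). If $0<\gamma\le\Delta/(2C_1)$, where $C_1=(2\tau+1)L^2+\tau^2\mu L$, then every run of (1) satisfies*

$$\sum_{t\ge0}\mathcal G(z_t)\le\frac{2\,(E(z_0)-\bar\rho f_*)}{\gamma\Delta}.$$

*In both cases every limit point is a critical point of $f$.*

For the other side, recall that $f$ has the *two-sided PL property* if, for some $\nu>0$ and all $(x,y)$,

$$|D_1f|^2\ge2\nu\Big(f-\min_{x'}f(x',y)\Big),\qquad |D_2f|^2\ge2\nu\Big(\max_{y'}f(x,y')-f\Big).$$

In such a game, either player's gradient flow converges exponentially fast to a global best response when the opponent stands still.

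**Theorem 3.** *Let $\tau<\rho/\mu$ and $r\ge1$, and let $V$ have no zeros. Put $p=n_{d+1}+2$. For every sufficiently small $\varepsilon>0$ there is a smooth game*

$$f(x,y)=F(x)+\beta x_1y-\frac\mu2y^2,\qquad x\in\mathbb R^p,\ y\in\mathbb R, \tag{5}$$

*with the following properties.*

1. *It satisfies Assumption 1 and has the two-sided PL property.*
2. *It has exactly one critical point, which is a global Nash equilibrium.*
3. *All forward trajectories of (2) are bounded.*
4. *It realizes $\varepsilon V$ to order $r$.*

Some slowing of time is unavoidable in general, because Assumption 1 bounds the Jacobian of (2).

*Proof sketch.* We solve a version of (3) adapted to (5). The Hessian bounds now prevent us from making $\mathcal M$ attracting by a large quadratic term. Instead we choose $Y$ to be locally constant on a set that every orbit visits regularly. On that set the normal directions contract at a definite rate. Elsewhere they expand at rate at most $\beta^2/\mu-\tau\mu$, which we make small and positive. For slow flows the contraction wins on average. Finally, one extra coordinate is used to remove all unwanted critical points. The full proof is in Appendix A.3.

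#### 4.1.1 Implications and Interpretation

For $\rho=L$, the theorems show that the learning-rate ratio needed for global convergence over the whole class is exactly $\kappa$. Taking $\tau=2\kappa$ in Theorem 2 allows the step sizes $1/(36\kappa L)$ and $1/(18L)$ for the two players. A ratio of order $\kappa^2$ is therefore not needed for convergence.

With equal learning rates, Theorem 3 applies as soon as $\kappa>1$. In its games neither player faces a spurious local optimum, and there is no non-Nash critical point. The failure to reach the Nash equilibrium comes entirely from simultaneous learning. An analysis confined to critical points cannot detect it.

No fixed random initialization avoids the problem. Translations and the dilations $f\mapsto R^2f(\cdot/R)$ preserve properties 1–4. They can give the basin of $\mathcal M$ probability arbitrarily close to one under any prescribed initial distribution.

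### 4.2 Stochastic Setting

Consider the recursion

$$z_{t+1}=z_t-\gamma_t\big(\omega_\tau(z_t)+w_{t+1}\big), \tag{6}$$

where $(w_t)$ is a martingale difference sequence with a fixed bound on its second moments. The step sizes are deterministic, with $\sum\gamma_t=\infty$. The following corollary uses the standard trapping argument of stochastic approximation (Benaïm, 1999).

**Corollary 2.** *Let $f$ and $\mathcal M$ be given by Theorem 3. Every neighborhood $U$ of $\mathcal M$ contains a neighborhood $U'$ of $\mathcal M$ such that the following hold for $z_0\in U'$.*

1. *For all small $\gamma$, the iterates of (1) stay in $U$.*
2. *For every $\eta>0$, if $\sum\gamma_t^2$ is small enough, the iterates of (6) converge to $\mathcal M$ with probability at least $1-\eta$.*

*Proof.* Choose $T$ so that, near $\mathcal M$, flowing for any time in $[T,T+1]$ at least halves the distance to $\mathcal M$. Divide the iterations into blocks whose total step size lies in $[T,T+1]$.

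The field $\omega_\tau$ is Lipschitz. By Gronwall's inequality, if block $k$ starts near $\mathcal M$, its iterates differ from the flow by at most $e_k$. Here $e_k$ is a constant times the sum of the largest step and the largest norm of a partial sum of $\gamma_tw_{t+1}$ in the block. The distances to $\mathcal M$ at the starts of the blocks thus satisfy $d_{k+1}\le d_k/2+e_k$.

If $d_0$ and $\sup_ke_k$ are small, induction keeps all iterates in $U$. This proves the first claim. For the second, Doob's inequality makes $\sup_ke_k$ small with probability at least $1-\eta$. Martingale convergence gives $e_k\to0$ almost surely, and on that event $d_k\to0$. ∎

## 5 Strange Attractors in Open Sets of Zero-Sum Games

Mazumdar et al. (2020) prove convergence to equilibria or cycles in Morse–Smale games. The next result shows that a zero-sum game need not be close to any game with such simple dynamics.

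**Corollary 3.** *Let $\tau<\rho/\mu$. There are a game $f$ with properties 1–3 of Theorem 3 and a compact set such that every game sufficiently $C^2$-close to $f$ on that set has a transitive hyperbolic attractor with infinitely many periodic orbits. This includes games with polynomial payoffs.*

*Proof.* Apply Theorem 3 with $r=1$ to the suspension of a hyperbolic automorphism of the two-torus, which is a transitive Anosov flow. Normal attraction provides an invariant, uniformly contracted complement to $T\mathcal M$. Hence $\mathcal M$ is a hyperbolic attractor, and it persists under $C^1$-small perturbations of the vector field (Appendix A.4). Polynomials are $C^2$-dense on compact sets. ∎

## 6 Discussion and Future Directions

### 6.1 Links with Prior Work

The examples of Hsieh et al. (2021), Letcher (2021) and Mourrat (2026) show that zero-sum learning can cycle. Theorem 1 describes everything it can do on a normally attracting closed manifold with non-degenerate equilibria.

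Theorem 3 replaces the periodic orbits in Mourrat's planar example, at the price of more variables, by an arbitrary attracting flow without equilibria. It also adds strong concavity and bilinear coupling. Together, Theorems 2 and 3 show that the scale $\kappa$ found by Li et al. (2022) near an equilibrium governs the global dynamics too.

### 6.2 Open Questions

Our attracting manifolds have open basins, but we do not control the size of the basin relative to the manifold. Can the copy in Corollary 1 be made globally attracting, with the sphere replaced by a ball, when the original game is dissipative?

The dimension $p=O(d^2)$ comes from the Nash embedding theorem. Equation (3) imposes only $d$ conditions, so $p=O(d)$ may suffice.

We do not treat degenerate zeros or the boundary case $\tau=\rho/\mu$. Finally, the PL constant in Theorem 3 depends on the construction. It would be useful to know the threshold when that constant is prescribed as well.

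## Appendix A. Proofs of the Main Results

### A.1 Four lemmas

The first lemma is a form of generic observability (Aeyels, 1981), proved with polynomial perturbations as in Sauer, Yorke and Casdagli (1991).

**Lemma 1.** *Let $h_0,\chi$ be smooth functions on $M$. There are arbitrarily $C^1$-small smooth functions $k$ such that $h=h_0+\chi k$ is non-constant on every orbit arc through a point where $\chi V\ne0$.*

*Proof.* Embed $M$ in a Euclidean space, and let $k$ range over the space $\mathcal P$ of polynomials of degree at most $d+1$. On $\{\chi V\ne0\}\times\mathcal P$ define

$$\Theta(u,k)=(Vh,V^2h,\dots,V^{d+1}h)(u).$$

Given $u$, choose an affine function $\ell$ with $\ell(u)=0$ and $V\ell(u)=1$. Then $V^j(\chi\ell^i)(u)$ equals $0$ for $j<i$ and $i!\,\chi(u)$ for $j=i$. So $\Theta$ is a submersion. Its zero set is empty or has dimension $\dim\mathcal P-1$, and therefore projects to a null subset of $\mathcal P$. Take $k$ outside that subset. ∎

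**Lemma 2.** *Let $Y:M\to\mathbb R^q$ be smooth, and suppose that $\Omega=\{VY\ne0\}$ meets every non-stationary forward orbit. Let $P_0$ be smooth, with $VP_0<|VY|^2$ at all non-stationary points of an open neighborhood $U$ of the zeros of $V$. Then there is a smooth $P$, equal to $P_0$ near the zeros, with $VP<0$ at every non-stationary point outside $\Omega$.*

If $V$ has no zeros, we may take $U=\emptyset$ and $P_0=0$.

*Proof.* Let $u$ lie in the compact set $M\setminus(U\cup\Omega)$. An embedded orbit arc joins $u$ to a point $\varphi_{t_1}(u)\in\Omega$. Take a flow box around this arc, with coordinates $(t,s)$ in which $V=\partial_t$ and $u=(0,0)$.

Set $\psi_u=-k(t)\chi(s)$. Here $\chi\ge0$ is a narrow bump with $\chi(0)=1$. The function $k$ is compactly supported, has $k'(0)>0$, and decreases only very near $t_1$. Then $V\psi_u(u)<0$, and $V\psi_u\le0$ outside $\Omega$.

A finite sum $\psi$ of such functions vanishes near the zeros, has $V\psi\le0$ outside $\Omega$, and has $V\psi<0$ on $M\setminus(U\cup\Omega)$. Take $P=P_0+R\psi$ with $R$ large. ∎

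The next lemma is the construction of Bárta, Chill and Fašangová (2012), with the extension across zeros studied by Brooks and Maas (2024). We include a proof of the form we need.

**Lemma 3.** *Let $V$ have non-degenerate zeros. Let $\alpha$ be a smooth one-form with $\alpha(V)>0$ wherever $V\neq0$. Suppose that, in a chart centered at each zero, $\alpha=g_0V+O(|u|^2)$ for some symmetric positive definite matrix $g_0$. Then there is a smooth Riemannian metric $g$ with $g(V,\cdot)=\alpha$ and with $g=g_0$ at each zero. If $V$ has no zeros, $g$ can be chosen to depend smoothly on $\alpha$.*

*Proof.* Away from the zeros, put $\pi v=v-\alpha(v)V/\alpha(V)$ and

$$g(v,v')=\frac{\alpha(v)\alpha(v')}{\alpha(V)}+\langle\pi v,\pi v'\rangle .$$

This metric has the required property.

Near a zero, the components $V_j$ form a coordinate system. By Taylor's theorem, $\alpha-g_0V$ is a finite sum of terms $V_jV_k\,c$ with $c$ smooth and vector-valued. The symmetric matrix

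$$S=\tfrac12V_k(ce_j^\top+e_jc^\top)+\tfrac12V_j(ce_k^\top+e_kc^\top)-\tfrac12(c\cdot V)(e_je_k^\top+e_ke_j^\top)$$

vanishes at the zero and satisfies $SV=V_jV_k\,c$. Adding these matrices to $g_0$ gives a solution near the zero. The conditions on $g$ are convex, so a partition of unity combines the local solutions. ∎

**Lemma 4.** *Let $Z:M\to\mathbb R^n$ be a smooth embedding, and let $\xi:M\to\mathbb R^n$ be smooth with $\xi\cdot dZ=dP$. There is a smooth compactly supported $\Psi$ with $\nabla\Psi\circ Z=\xi$. If the data depend smoothly on a small parameter, so does $\Psi$, and its support stays in a fixed ball.*

*Proof.* In a tubular neighborhood, write points as $Z(u)+v$ with $v$ normal to $Z(M)$. Put $\Psi=P(u)+\xi(u)\cdot v$, and multiply by a cutoff equal to one near $Z(M)$. ∎

We also need the equation that defines $N_t$. Suppose that $Z$ carries $V$ to an ambient vector field whose Jacobian at $Z(u)$ is $J(u)$. Let $\Pi(u)$ be the orthogonal projection onto the normal space. If $\dot v=Jv$, then $v^\perp=\Pi v$ has derivative $(V\Pi+\Pi J)v$. By invariance, this operator annihilates tangent vectors. Hence

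$$\dot v^\perp=(V\Pi+\Pi J)\,v^\perp. \tag{7}$$

### A.2 Proof of Theorem 1

Necessity is Proposition 1. For sufficiency, the substitution $y=\sqrt\tau\,y'$ reduces to $\tau=1$.

**(a) Data at the zeros.** In a chart centered at a zero, write $V=Au+O(|u|^2)$. Choose an invertible symmetric $B$, with at most $q$ negative eigenvalues, such that $BA$ is symmetric. There is then a $q\times d$ matrix $\ell$ with $B+\ell^\top\ell\succ0$.

Do this at each of the finitely many zeros. Choose a smooth $Y_0:M\to\mathbb R^q$ with derivative $\ell$ at each zero, and a smooth $P_0$ equal to $-\frac12u^\top BAu$ near it.

By Lemma 1 with $\chi=1$, a small perturbation makes the first component of $Y_0$ non-constant on every non-stationary orbit arc. We continue to write $\ell$ for the perturbed derivative, so that $g_0=B+\ell^\top\ell$ is still positive definite. Near each zero, for some $c_0>0$,

$$|VY_0|^2-VP_0=(Au)^\top g_0\,Au+O(|u|^3)\ge c_0|u|^2. \tag{8}$$

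**(b) Solving (4).** Lemma 2 gives a function $P$. Take small disjoint open coordinate balls about the zeros on which $P=P_0$ and (8) holds. Outside these balls, $VY_0\neq0$ wherever $VP\ge0$. By compactness there is $R\ge1$ with $R^2|VY_0|^2>VP$ outside the balls.

Set $Y=RY_0$ outside the balls. Inside each ball, set

$$Y(u)=RY_0(0)+w(\log|u|)\,\big(Y_0(u)-Y_0(0)\big).$$

Here $w$ is smooth and non-decreasing, equals $1$ near $-\infty$, equals $R$ for $u$ near the boundary of the ball, and satisfies $|w'|\le\eta$. Such a $w$ exists for every $\eta>0$.

Since $V\log|u|$ is bounded, $|VY|\ge|VY_0|-C\eta|u|$. Since also $|VY_0|=O(|u|)$, we get $|VY|^2\ge|VY_0|^2-C'\eta|u|^2$. The constants do not depend on $\eta$. For small $\eta$, (8) therefore gives

$$|VY|^2-VP\ge c_1|V|^2\quad\text{on }M,\ \text{for some }c_1>0. \tag{9}$$

Now apply Lemma 1 to $P$ with $\chi=|V|^4$. A small perturbation of this kind preserves (9), with a smaller $c_1$, and preserves the 2-jets of $P$ at the zeros. So we may also assume that $P$ is non-constant on every non-stationary orbit arc.

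**(c) The metric.** Let $\alpha=VY\cdot dY-dP$. By (9), $\alpha(V)>0$ away from the zeros. Near a zero,

$$\alpha=(\ell^\top\ell+B)Au+O(|u|^2)=g_0V+O(|u|^2).$$

Lemma 3 gives a metric $g$ satisfying (3). The symmetric form $b=g-dY^\top dY$ satisfies $b(V,\cdot)=-dP$, and equals $B$ at each zero.

**(d) Non-degeneracy along orbits.** We modify $g$ so that every forward orbit contains a point where $b$ is non-degenerate. Put

$$g^\perp=g(V,V)\,g-\alpha\otimes\alpha .$$

This form is positive semidefinite. It vanishes at the zeros and has kernel $\mathbb RV$ elsewhere. So the metrics $g+\sin^2(jP)\,g^\perp$, for $j\in\mathbb N$, also satisfy (3). The corresponding forms $b_j=b+\sin^2(jP)g^\perp$ are all non-degenerate on one fixed neighborhood of the zeros.

Suppose that for every $j$ the form $b_j$ is degenerate along the entire forward orbit of some point $u_j$. Along a subsequence, $u_j$ converges to a non-stationary point $u$. Choose $t_0\ge0$ such that $VP\ne0$ at $u'=\varphi_{t_0}(u)$.

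For large $j$, the derivative of $t\mapsto P(\varphi_tu_j)$ is bounded away from zero on a fixed interval around $t_0$. Hence, for each $s\in[0,1]$, there are times $t_j\ge t_0$ with $t_j\to t_0$ and $\sin^2(jP(\varphi_{t_j}u_j))=s$. Passing to the limit, $\det(b+sg^\perp)(u')=0$ for all $s\in[0,1]$.

Compute this determinant in a basis that begins with $V(u')$. The coefficient of $s^{d-1}$ is a positive multiple of $b(V,V)=-VP(u')\neq0$. This is a contradiction. So some $j$ has the required property, and we replace $g$ and $b$ by the corresponding forms.

**(e) The game.** By the Nash embedding theorem, there is an isometric embedding $X:(M,g)\to\mathbb R^p$. Let $Z=(X,Y)$ and $\Sigma=\operatorname{diag}(I_p,-I_q)$. Then $b$ is the pullback of $\Sigma$ by $Z$, and (2) reads $\dot z=-\Sigma\nabla f$.

The field $\xi=-\Sigma\,VZ$ satisfies $\xi\cdot dZ=-b(V,\cdot)=dP$. Let $\Psi$ be given by Lemma 4. For small normal vectors $v$, define

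$$f(Z(u)+v)=\Psi(Z(u)+v)+\tfrac K2\,v^\top\Sigma v,$$

and extend $f$ by a cutoff. For every $K$ we have $-\Sigma\nabla f\circ Z=VZ$, which is the first property in Definition 1.

**(f) Attraction.** Let $\Gamma=\Pi\Sigma\Pi$. Along $\mathcal M$, the Hessian of the quadratic term is $K\Gamma$. Equation (7) becomes

$$\dot v^\perp=(A_0-K\Gamma^2)\,v^\perp,$$

where $A_0$ is bounded and independent of $K$.

Let $s(u)$ be the least singular value of $\Gamma(u)$ on the normal space. If a non-zero normal vector $v$ has $\Gamma v=0$, then $\Sigma v$ is tangent and is $\Sigma$-orthogonal to the tangent space. Thus $s>0$ wherever $b$ is non-degenerate.

By (d) and compactness, there are $T,c_2>0$ with $\int_0^Ts(\varphi_tu)^2dt\ge c_2$ for all $u$. Differentiating $|v^\perp|^2$ gives

$$\|N_T(u)\|\le\exp\big(T\sup\|A_0\|-Kc_2\big).$$

The map $D\varphi_T$ does not depend on $K$. So the second property in Definition 1 holds for large $K$. ∎

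### A.3 Proofs for the Threshold

#### Proof of Theorem 2

Write $v_1=-D_1f(z)$ and $v_2=\tau D_2f(z)$, so that one step of (1) is $z^+=z+\gamma(v_1,v_2)$. Write the average of the Hessian over this step as

$$\begin{pmatrix}A&B\\B^\top&-C\end{pmatrix}.$$

Its blocks obey the bounds in Assumption 1. Put $W=v_2^\top Cv_2$, so that $|v_2|^2\le W/\mu$ and $|Cv_2|^2\le LW$. We have

$$D_1f(z^+)=-v_1+\gamma(Av_1+Bv_2),\qquad D_2f(z^+)=v_2/\tau+\gamma(B^\top v_1-Cv_2).$$

The first-order terms containing $B$ cancel in $\mathcal G$, leaving

$$\begin{aligned}\tfrac12\big(\mathcal G(z^+)-\mathcal G(z)\big)&=-\gamma(v_1^\top Av_1+W)+\tfrac{\gamma^2}2\big(|Av_1+Bv_2|^2+\tau|B^\top v_1-Cv_2|^2\big)\\&\le\gamma(\rho|v_1|^2-W)+\gamma^2\big((1+\tau)L^2|v_1|^2+(L^2/\mu+\tau L)W\big).\end{aligned}$$

Next, $\frac12(L|v_1|^2+2L|v_1||v_2|-\mu|v_2|^2)\le(L^2/\mu)|v_1|^2$. Taylor's theorem therefore gives

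$$f(z^+)-f(z)\le\gamma\Big(-|v_1|^2+\frac W{\tau\mu}\Big)+\gamma^2\frac{L^2}\mu|v_1|^2 .$$

Since $\bar\rho-\rho=\tau\mu-\bar\rho=\Delta$, these bounds combine to

$$E(z^+)-E(z)\le-\gamma(\Delta-\gamma C_1)\Big(|v_1|^2+\frac W{\tau\mu}\Big).$$

The last factor is at least $\mathcal G(z)$. Dividing by $\gamma$ and letting $\gamma\to0$ proves the inequality for the flow. For $\gamma\le\Delta/(2C_1)$, each step decreases $E$ by at least $\gamma\Delta\,\mathcal G(z)/2$.

Strong concavity gives $f\ge f_*-|D_2f|^2/(2\mu)$. As $\bar\rho\le\tau\mu$, it follows that $E\ge\bar\rho f_*$. Summing over $t$ proves the bound, and hence the statement on limit points for (1). For (2), that statement follows from LaSalle's principle. ∎

#### Proof of Theorem 3

Put $c=\tau\mu$, $K=c/2$ and $\lambda=c/4$. By hypothesis $c<\rho$.

**(a) The adversary's strategy on $M$.** By Lemma 1, there is a scalar $Y_0$ that is non-constant on every orbit arc. By compactness, its oscillation on every arc of duration one is at least some $\eta_0>0$.

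Let $k_0:\mathbb R\to\mathbb R$ be a smooth non-constant function whose derivative has period $\eta_0/2$ and vanishes on an interval. Set $Y=k_0\circ Y_0$. Every arc of duration one meets both $\{VY\ne0\}$ and the open set

$$O=\operatorname{int}\{dY=0\}.$$

The time that such an arc spends in $O$ is a positive lower semicontinuous function of its starting point. It is therefore at least some $\vartheta\in(0,1]$.

Choose $0<\delta\le\vartheta K/8$ with $a:=c+\delta<\rho$. Set $\beta=\sqrt{a\mu}$, so that $\beta\le L$. In the coordinate $\zeta=\mu y/\beta$, gradient play for (5) is

$$\dot x=-\nabla F(x)-a\zeta e_1,\qquad\dot\zeta=c(x_1-\zeta). \tag{10}$$

**(b) The invariant manifold.** Lemma 2 gives a function $P$ with $VP<0$ wherever $VY=0$. After multiplying $P$ by a small positive constant, we have $VP<(\delta/c)(VY)^2$ on $M$. Define

$$X^1_\varepsilon=Y+\frac\varepsilon cVY,\qquad\alpha_\varepsilon=\Big(\frac acVY-VX^1_\varepsilon\Big)dX^1_\varepsilon-dP .$$

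Then $\alpha_0(V)=(\delta/c)(VY)^2-VP>0$. For $|\varepsilon|\le\varepsilon_0$, with $\varepsilon_0$ small, Lemma 3 gives a smooth family of metrics $g_\varepsilon$ with $g_\varepsilon(V,\cdot)=\alpha_\varepsilon$.

Apply the Nash embedding theorem to $M\times S^1$ with the metric $g_{\varepsilon_0\sin s}+ds^2$, and restrict to slices. For small $\varepsilon$, this gives isometric embeddings $X'_\varepsilon:(M,g_\varepsilon)\to\mathbb R^{p-2}$ that depend smoothly on $\varepsilon$. Put

$$X_\varepsilon=(X^1_\varepsilon,X'_\varepsilon),\qquad\xi_\varepsilon=\frac ac(VY)e_1-VX_\varepsilon .$$

Then $\xi_\varepsilon\cdot dX_\varepsilon=(\alpha_\varepsilon+dP)-g_\varepsilon(V,\cdot)=dP$. Lemma 4 gives functions $\Psi_\varepsilon$ on $\mathbb R^{p-1}$, uniformly bounded in $C^2$, with $\nabla\Psi_\varepsilon\circ X_\varepsilon=\xi_\varepsilon$.

Write $x=(w,\theta)\in\mathbb R^{p-1}\times\mathbb R$, and let $\mathcal X=X_\varepsilon(M)\times\{\theta_0\}$. In (d) we choose $\theta_0$ and construct $F$ so that, up to an additive constant, it agrees to second order along $\mathcal X$ with

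$$-\frac a2x_1^2+\varepsilon\Psi_\varepsilon(w)+\frac K2\operatorname{dist}(x,\mathcal X)^2 . \tag{11}$$

At the point $x=(X_\varepsilon(u),\theta_0)$, $\zeta=Y(u)$, equation (10) then gives

$$\dot w=a(X^1_\varepsilon-Y)e_1-\varepsilon\xi_\varepsilon=\varepsilon VX_\varepsilon,\qquad\dot\theta=0,\qquad\dot\zeta=\varepsilon VY .$$

So $Z_\varepsilon=(X_\varepsilon,\theta_0,Y)$ carries $\varepsilon V$ exactly to gradient play.

**(c) Attraction.** Let $\Pi_x(u)$ be the orthogonal projection of $\mathbb R^p$ onto the normal space of $X_0(M)\times\{\theta_0\}$. It does not depend on $\theta_0$. By (11), the Jacobian of (10) at $Z_\varepsilon(u)$ is $J_0(u)+O(\varepsilon)$, where

$$J_0(x,\zeta)=\big(-K\Pi_xx+a(x_1-\zeta)e_1,\ c(x_1-\zeta)\big).$$

Since $X_0^1=Y$, the tangent space of $Z_0(M)$ is the kernel of the map $(x,\zeta)\mapsto(v,e)=(\Pi_xx,\ x_1-\zeta)$. On the quotient, $J_0$ acts by

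$$(v,e)\mapsto\big(-Kv+a\,e\,\Pi_xe_1,\ -K\,(\Pi_xe_1)\cdot v+\delta e\big).$$

Each eigenvalue of this map is either $-K$ or a root $s$ of

$$(s+K)(s-\delta)+aK|\Pi_xe_1|^2=0.$$

Real roots lie in $[-K,\delta]$, and non-real roots have real part $(\delta-K)/2\le-K/4$. On $O$ we have $dX^1_0=0$, so $e_1$ is normal and $|\Pi_xe_1|=1$. The roots there are non-real, because $(K+\delta)^2\le 4K^2<4aK$.

Let $\sigma(u)$ be the largest real part of these eigenvalues. We have shown that $\sigma\le\delta$ on $M$ and $\sigma\le-K/4$ on $O$. Hence

$$\int_0^1\sigma(\varphi_tu)\,dt\le\delta-\vartheta K/4\le-\vartheta K/8 . \tag{12}$$

Let $\Pi_0$ be the normal projection of $Z_0(M)$, and put $\Lambda=\Pi_0J_0\Pi_0-K(I-\Pi_0)$. The matrix $\Lambda(u)$ is continuous in $u$, and the largest real part of its eigenvalues is $\sigma(u)$. Apply (7) to $\varepsilon V$. Since the normal projection of $Z_\varepsilon(M)$ is $\Pi_0+O(\varepsilon)$ in $C^1$, we obtain

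$$\dot v^\perp=\big(\Lambda(\varphi_{\varepsilon t}u)+O(\varepsilon)\big)v^\perp. \tag{13}$$

Let $\eta_1=\vartheta K/32$. Schur triangularization gives $\|e^{t\Lambda(u)}\|\le C(1+t)^{p}e^{t\sigma(u)}$, uniformly in $u$. So we can fix $T_0$ with $\|e^{T_0\Lambda(u)}\|\le e^{T_0(\sigma(u)+\eta_1)}$ for all $u$.

As $\varepsilon\to0$, the solution operator of (13) over $[0,T_0]$ converges to $e^{T_0\Lambda(u)}$, uniformly in $u$. For small $\varepsilon$ its norm is therefore at most $\exp\int_0^{T_0}(\sigma(\varphi_{\varepsilon t}u)+2\eta_1)\,dt$. Multiplying these bounds up to time $1/\varepsilon$ and using (12),

$$\|N_{1/\varepsilon}(u)\|\le C'\exp\Big(-\frac{\vartheta K}{16\,\varepsilon}\Big).$$

The tangential map over the same time is $D\varphi_1$, which does not depend on $\varepsilon$. This proves property 4 for all small $\varepsilon$, once $F$ is constructed.

**(d) The global objective.** Fix $\eta>0$ with $a+4\eta<\rho$. Take $\varepsilon$ small enough that $\varepsilon\|\nabla^2\Psi_\varepsilon\|\le\eta$.

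Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\chi_R(w)=\chi(R^{-1}\log|w|)$, put

$$Q(w)=-\chi_R(w)\,\frac a2w_1^2+\big(1-\chi_R(w)\big)\frac\lambda2|w|^2 .$$

Derivatives of the cutoff contribute $O(1/R)$ to the Hessian. For large $R$, the spectrum of $\nabla^2Q$ thus lies in $[-a-\eta,\lambda+\eta]$, and $Q=-\frac a2w_1^2$ near $X_\varepsilon(M)$.

Let $G=Q+\varepsilon\Psi_\varepsilon-\frac\lambda2|w|^2+C_0$, with the constant $C_0$ chosen so that $G\ge0$. Let $D(w)\ge0$ be smooth, vanish exactly on $X_\varepsilon(M)$, and equal the fourth power of the distance to $X_\varepsilon(M)$ near it. We take $D$, like $G$, to be constant outside a compact set. Define

$$F_0(w,\theta)=\frac\lambda2|w|^2+m(\theta)+k(\theta)G(w)+j(\theta)D(w),$$

where $\theta_0$ is large and the smooth functions $m,k,j$ are chosen as follows.

- We have $m(\theta)=\lambda\theta^2/2$ for $\theta\le1$, $|m''|\le\lambda$ everywhere, and $m''=\lambda$ for large $\theta$. On $(0,\infty)$, the derivative $m'$ is positive except for a zero at $\theta_0$. In particular $m''(\theta_0)=0$.
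- The functions $k$ and $j$ are non-decreasing, vanish for $\theta\le1$, and are constant for large $\theta$. Moreover $k=1$ on $[\theta_0-1,\infty)$ and $j'(\theta_0)>0$.

By taking $\theta_0$ large, we can make $k'$ and $k''$ as small as we wish. We can also scale $j$ down. The matrix $\lambda I+k\nabla^2G$ is a convex combination of $\lambda I$ and $\nabla^2(Q+\varepsilon\Psi_\varepsilon)$. So we may assume that the spectrum of $\nabla^2F_0$ lies in $[-a-3\eta,\lambda+3\eta]$. Along $\mathcal X$, the function $F_0$ agrees to second order with the first two terms of (11), up to a constant.

Let $\nabla'$ denote the gradient with its first component omitted. On $\{\theta\ge1\}$, the derivative $\partial_\theta F_0=m'+k'G+j'D$ is positive except on $\mathcal X$. On $\mathcal X$ we have $\nabla'F_0=(-\varepsilon VX'_\varepsilon,0)$, which is non-zero because $V$ has no zeros. Furthermore, $\partial_\theta F_0\ge m'(\theta)\to\infty$ as $\theta\to\infty$, and $\partial_\theta F_0$ depends only on $\theta$ when $|w|$ is large. Hence $|\nabla'F_0|\ge2c_3$ on $\{\theta\ge1\}$, for some $c_3>0$.

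Finally, put

$$F=F_0+H\big(\operatorname{dist}(x,\mathcal X)\big).$$

Here $H$ is smooth, with $H'(s)=Ks$ near $0$, $H'\ge0$, $H'(s)=0$ for $s\ge s_0$, and $-\eta/2\le H''\le K$. Such an $H$ exists for every $s_0>0$: let $H'$ rise on an interval much shorter than $s_0$ and then fall slowly.

Write $s$ for the distance to $\mathcal X$, and $\Pi$ for the normal projection at the nearest point. Near $\mathcal X$, the added term has Hessian

$$H''\,\nabla s\nabla s^\top+\frac{H'}s\big(\Pi-\nabla s\nabla s^\top\big)+O(H').$$

Since $0\le H'\le Ks$, for small $s_0$ its spectrum lies in $[-\eta,K+\eta]$. Its gradient has norm at most $c_3$ and is supported in $\{\theta>1\}$.

The function $F$ now has the required agreement with (11). The spectrum of $\nabla^2F$ lies in $[-a-4\eta,\ \lambda+K+4\eta]\subset[-\rho,\rho]$, so Assumption 1 holds.

**(e) Properties 1–3.** By construction, $\nabla F(x)=\lambda x+h(x)$, where $h$ is bounded and vanishes on $\{\theta\le1\}$. On $\{\theta\ge1\}$ we have $|D_1f|\ge|\nabla'F|\ge c_3$.

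Put $x^*(y)=-(\beta y/\lambda)e_1$. Then $D_1f=\lambda(x-x^*(y))+h(x)$. In both regions it follows that

$$|x-x^*(y)|\le\lambda^{-1}\Big(1+\frac{\sup|h|}{c_3}\Big)\,|D_1f(x,y)| . \tag{14}$$

Thus $x^*(y)$ is the only critical point of the coercive function $f(\cdot,y)$, and so it is the global minimizer. We also have $f(x,y)-f(x^*(y),y)\le\frac\rho2|x-x^*(y)|^2$. With (14), this gives the PL inequality for player 1, uniformly in $y$. The inequality for player 2 follows from strong concavity. This proves property 1.

A critical point of $f$ satisfies $x=x^*(y)$ and $\beta x_1=\mu y$, which forces $x=0$ and $y=0$. At this point each strategy is a global best response to the other. This proves property 2.

Along (2),

$$\frac12\frac d{dt}\Big(|x|^2+\frac{y^2}\tau\Big)=-\lambda|x|^2-x\cdot h(x)-\mu y^2 .$$

The right side is negative outside a compact set, which proves property 3. ∎

### A.4 Classical Results

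**Isometric embedding** (Nash, 1956). Every closed smooth Riemannian $d$-manifold has a smooth isometric embedding in $\mathbb R^{d(3d+11)/2}$.

**Canonical form** (Gohberg, Lancaster and Rodman, 2005, Chapter 6). Let $A$ and $B$ be real matrices, with $B$ symmetric and invertible and $BA$ symmetric. In a suitable real basis, $A$ is in real Jordan form and the bilinear form $B$ is block diagonal with the same block sizes. Each block of $B$ is plus or minus the antidiagonal matrix of ones. Conversely, $BA$ is symmetric for every such pair.

A block of $B$ of size $2k$ has $k$ negative eigenvalues. A block of size $2k+1$ has $k$ or $k+1$, according to its sign. This gives the formula for $\operatorname{rot}$ in Section 3.1.

**Stability of hyperbolic attractors** (see Fisher and Hasselblatt, 2019). If a vector field has a transitive hyperbolic attractor, then every vector field sufficiently $C^1$-close to it near the attractor has a nearby transitive hyperbolic attractor. The flows on the two attractors are orbit equivalent.
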